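# Global Optimization of Polynomials Using a Sublevel Constraint Alone: A Hilbert-Type Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f\in\mathbb R[X_1,\dots,X_n]$ have a finite infimum $f^*$, attained or not, and let $M>f^*$. We ask when every $a<f^*$ has a certificate $f-a=s+t\,(M-f)$ with sums of squares $s$ and $t$. For even $d$, we prove that this holds for all such $f$ of degree at most $d$ if and only if $n\le2$, or $d=2$, or $(n,d)=(3,4)$. Exactly in these cases, every polynomial with positive infimum has an odd power that is a sum of squares. No gradient equations, generic coordinates or compactness assumptions are needed.

For $n=2$ we prove two further results. If the infimum is not attained, then $a=f^*$ itself has a certificate, so the semidefinite relaxations converge in finitely many steps. Moreover, the problem always has a compact reformulation whose relaxations have bounded moments.

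**Keywords.** Global optimization, sums of squares, odd powers, bounded polynomials, real algebraic surfaces, moment matrix

## 1. INTRODUCTION

Let $\Sigma$ denote the sums of squares (SOS) in $\mathbb R[\bar X]=\mathbb R[X_1,\dots,X_n]$. Our subject is the certification of lower bounds for

$$f^*:=\inf\{f(x)\mid x\in\mathbb R^n\},\qquad f\in\mathbb R[\bar X].$$

The simplest certificate, $f-a\in\Sigma$, is often unavailable. Hilbert [7] showed that all nonnegative *forms* of even degree $d$ in $n$ variables are SOS if and only if

$$n\le 2,\qquad\text{or}\qquad d=2,\qquad\text{or}\qquad (n,d)=(3,4).\tag{1}$$

For inhomogeneous polynomials one variable is lost. Indeed, there are nonnegative polynomials with $(n,d)=(2,6)$ and $(3,4)$ such that $f-a\notin\Sigma$ for every $a$.

One remedy is to restrict or perturb the problem [10, 12, 2]. Another is to work modulo the gradient ideal [13], which requires $f^*$ to be attained. For unattained infima the main tool has been a theorem of Schweighofer. We write $T(g_1,\dots,g_m)$ for the preordering generated by the $g_i$. An asymptotic value of $f$ on $S$ is a finite limit of $f$ along a sequence in $S$ tending to infinity.

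**THEOREM 1.1.** ([19, Theorem 9]) *Let $f$ be bounded and positive on $S=\{g_1\ge0,\dots,g_m\ge0\}$. If its asymptotic values on $S$ are positive and finite in number, then $f\in T(g_1,\dots,g_m)$.*

From it, Hà and Pham [6] and Guo, Safey El Din and Zhi [5] derive certificates

$$f-a=s+t\,(M-f)+\sum_i\phi_i g_i,\qquad s,t\in\Sigma .$$

In [6] the $g_i$ are the $n(n-1)/2$ equations of the tangency variety. In [5] they are $n-1$ partial derivatives in generic coordinates. Their purpose is to make the set of asymptotic values finite.

Such equations can also change the infimum. Regard $(1-xy)^2+y^2$ as a polynomial in $x,y,z$. Two generic directional derivatives vanish together only on the line $x=y=0$, where the value is $1$, although $f^*=0$. So [5, Lemma 3.1 and Theorem 3.3] need a further hypothesis when $n\geq 3$. Nothing below depends on them.

We ask whether equations are needed at all. For $M>f^*$, an identity

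$$f-a=s+t\,(M-f),\qquad s,t\in\Sigma,\tag{2}$$

always proves $a\le f^*$. If $\{f\le M\}$ is compact, Schmüdgen's theorem [18] provides (2) for all $a<f^*$; Jeyakumar, Lasserre and Li [8] build a method on this compact case. If $f^*$ is not attained, however, every number in $[f^*,M]$ is an asymptotic value on $\{f\le M\}$, and Theorem 1.1 does not apply.

The question is tied to odd powers. Stengle [20] found a nonnegative form with no SOS odd power, and such *stubborn* forms are studied in [3, 1]. In the other direction, Scheiderer proved the following.

**THEOREM 1.2.** ([17]) *All sufficiently high powers of a positive definite form are SOS.*

For an inhomogeneous polynomial this requires a positive definite leading form, so again the sublevel sets are compact.

We remove every condition at infinity whenever $n$ and $d$ allow it.

- If $f\in\mathbb R[x,y]$ and $f^*>0$, then $f^N\in\Sigma$ for all large $N$ (Theorem 3.5). The same holds for quartics in three variables (Theorem 3.6).
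- Certificates (2) exist for all $a<f^*<M$ and all $f$ bounded below of degree at most $d$ exactly in the cases (1) (Theorem 3.8). Thus the constraint $M-f\ge0$ recovers the lost variable and no more.
- If $n=2$ and $f^*$ is finite and not attained, then (2) holds with $a=f^*$ (Theorem 5.4).
- For $n=2$, the unbounded moments observed in [5, Section 5] can always be removed (Theorem 5.1 and Corollary 5.2). That paper treats two bivariate examples and asks for a general method.

The proofs pass to a variety on which the sublevel sets become compact, using completions of the kind introduced by Plaumann and Scheiderer [15]. The danger is that this variety has extra real points at which $f<f^*$. Our main step, Lemma 3.2, excludes them by a parity argument and the Hodge index theorem.

Section 2 collects the tools and Section 3 proves the classification. Section 4 shows by examples that two hypotheses cannot be dropped. Section 5 deals with unattained infima.

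## 2. PRELIMINARIES AND NOTATIONS

Varieties are defined over $\mathbb R$. Points, fibres and curves are complex unless they are called real. A *real curve* is a reduced curve invariant under conjugation; it need not have real points.

Let $D$ be a prime divisor with Zariski dense real points on a smooth variety. A nonnegative rational function has even order along $D$. A rational function that is bounded on a real neighborhood of a general real point of $D$ has no pole along $D$. We use both facts without comment.

**THEOREM 2.1.** *Let $W$ be an affine variety and $g_1,\dots,g_m\in\mathbb R[W]$, where $m\geq0$. Suppose that $K=\{w\in W(\mathbb R)\mid g_i(w)\ge0\text{ for all }i\}$ is compact. Let $T$ be the preordering of $\mathbb R[W]$ generated by the $g_i$.*

(i) ([18]) *Every $f\in\mathbb R[W]$ that is positive on $K$ lies in $T$.*

(ii) ([16, Corollary 3.17]) *Suppose that $f\ge0$ on $K$, that $f$ has finitely many zeros in $K$, and that $f$ is SOS in the completed local ring at each of them. Then $f\in T$.*

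**THEOREM 2.2.** ([4]) *A nonnegative quartic form in four variables with infinitely many real projective zeros is SOS.*

We write line bundles additively. A line bundle $L$ on a smooth projective variety $V$ is *semiample* if a positive multiple is base point free. It then defines a surjection $\pi:V\to Y$ onto a normal projective variety, with $\pi_*\mathcal O_V=\mathcal O_Y$ [11, Section 2.1.B]. We call $\pi$ the *contraction* of $L$. Its fibres are connected, and it contracts an irreducible curve $C$ exactly when $L\cdot C=0$. It is birational if $L^{\dim V}>0$.

For a nonzero section $\sigma$ of a positive multiple of $L$, the set $\{\sigma\ne0\}$ is the preimage of an affine open set $Y_\sigma\subset Y$. These two sets have the same ring of regular functions.

**THEOREM 2.3.** *Let $L$ be a line bundle on a smooth projective variety $V$.*

(i) ([21]; see [11, Remark 2.1.32]) *If a positive multiple of $L$ has finite base locus, then $L$ is semiample.*

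(ii) (Base point freeness and Kawamata–Viehweg vanishing [9]) *If $L$ is nef and big and $-K_V=2L$, then $kL$ is base point free for all large $k$, and its contraction satisfies $R^1\pi_*\mathcal O_V=0$.*

A section of $2L$ is *positive* if, at each real point, it is a positive multiple of the square of a real local generator of $L$. The next lemma is a version of Scheiderer's projective Positivstellensatz [17]. We include a proof of the form we need.

**LEMMA 2.4.** *Let $L$ be semiample with contraction $\pi:V\to Y$, and let $\sigma\in H^0(V,2L)$ be positive. Assume:*

(a) *$\pi(V(\mathbb R))=Y(\mathbb R)$;*

(b) *at each point where $\sigma\neq0$, some section of an odd positive multiple of $L$ does not vanish.*

*Then $\sigma^N$ is a sum of squares of sections of $NL$ for all large $N$.*

*Proof.* Put $A=\mathbb R[Y_\sigma]=\bigcup_j H^0(V,2jL)/\sigma^j$. By (a), $Y_\sigma(\mathbb R)=\pi(V(\mathbb R))$ is compact.

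By (b), after multiplying by powers of $\sigma$, we find one odd $k$ and real sections $q_1,\dots,q_r$ of $kL$ with no common zero in $\{\sigma\ne0\}$. The elements $u_i=q_i^2/\sigma^k\in A$ have no common zero on $Y_\sigma$. Hence $\sum a_iu_i=1$ for some $a_i\in A$.

The function $\theta=\sum u_i$ is positive on $Y_\sigma(\mathbb R)$. Choose $b\in A$ uniformly close to $1/\theta$ there, and set $b_i=b+a_i(1-b\theta)$. Then $\sum b_iu_i=1$. If the approximation is close enough, each $b_i$ is positive on $Y_\sigma(\mathbb R)$, and so is SOS in $A$ by Theorem 2.1(i).

Thus $1$ is a sum of terms $q^2/\sigma^l$ with $l$ odd and $q\in H^0(V,lL)$. Multiplying by $\sigma^N$ proves the claim for large odd $N$. Even powers are squares. $\square$

## 3. MAIN RESULTS

### 3.1 Two variables

Let $f\in\mathbb R[x,y]$ be nonconstant with $f^*>0$. Starting from $\mathbb P^2$, blow up a *real* point of indeterminacy of $f$ as long as there is one. Nonreal points are never blown up. The process stops, since each step lowers the self-intersection of the moving part of the pencil, which is nonnegative.

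We obtain a smooth projective surface $V\supset\mathbb A^2$ on which $f$ is defined, as a map to $\mathbb P^1$, at every real point. The plane $\mathbb R^2$ is dense in $V(\mathbb R)$. The boundary $V\setminus\mathbb A^2$ is a tree of curves $D_j\cong\mathbb P^1_{\mathbb R}$ meeting transversally at real points. The $D_j$ form a basis of $\operatorname{Pic}(V_{\mathbb C})$, so their intersection matrix is unimodular.

Let $P$ be the divisor of poles of $f$, with support $|P|$. Its multiplicities are even, say $P=2L$. Let $z\in H^0(V,L)$ be the canonical section and put $\sigma=fz^2\in H^0(V,2L)$.

The section $\sigma$ is positive. Indeed, $f\ge f^*>0$ at real points outside $|P|$, and a real zero of $\sigma$ on $|P|$ would be a point of indeterminacy. Since $\sigma$ and $z^2$ have finitely many common zeros, $P^2\ge0$ and $L$ is semiample. Let $\pi:V\to Y$ be its contraction.

**LEMMA 3.1.** *Let $g\in\mathbb R[x,y]$ be nonconstant and squarefree. Suppose that the closure $C\subset V$ of $\{g=0\}$ has no real point and is disjoint from $|P|$. Then the normalization $\widetilde V$ of $V_{\mathbb C}$ in $\mathbb C(x,y)(\sqrt g)$ is an irreducible double cover, unramified outside $C$ and trivial over $|P|$.*

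*Proof.* Write $\operatorname{div}g=C+\sum m_jD_j$. The points of $C\cap D_i$ come in conjugate pairs, so
$$\Big(\sum_j m_jD_j\Big)\cdot D_i=-C\cdot D_i$$
is even for every $i$. By unimodularity all $m_j$ are even. Outside $C$, therefore, $g$ is locally a unit times a square, and the cover is unramified.

Each connected component of $|P|$ is a tree of spheres. It is simply connected, so the cover is trivial over it. Finally, $\widetilde V$ is irreducible because $g$ is not a square. $\square$

The last step of the next proof is a standard argument of Lefschetz type; compare [14].

**LEMMA 3.2.** *If $P^2>0$, then every closed real curve $C\subset V$ disjoint from $|P|$ has a real point.*

*Proof.* Suppose that $C$ has none. Then it contains no $D_j$, so it is the closure of $\{g=0\}$ for a squarefree real polynomial $g$. By Lemma 3.1, the pullback of $P$ to $\widetilde V$ is a sum of two disjoint copies $P',P''$ lying in the unramified locus. On a desingularization of $\widetilde V$ we get
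$$P'^2=P''^2=P^2>0,\qquad P'\cdot P''=0.$$
This contradicts the Hodge index theorem. $\square$

The case $P^2=0$ is a real counterpart of the known fact that the dicritical divisors of a noncomposite polynomial have degrees with greatest common divisor $1$.

**LEMMA 3.3.** *If $P^2=0$, there is $h\in\mathbb R[x,y]$ with $h(\mathbb R^2)=\mathbb R$ such that the ring of regular functions on $V\setminus|P|$ is $\mathbb R[h]$. In particular $f-f^*\in\Sigma$.*

*Proof.* Now $\sigma$ and $z^2$ have no common zero, so $f:V\to\mathbb P^1$ is a morphism with Stein factorization $V\to Y\to\mathbb P^1$. The curve $Y$ has genus zero and real points, so $Y\cong\mathbb P^1_{\mathbb R}$.

Only one point of $Y$ lies over $\infty$, because $\mathbb C[x,y]$ has no nonconstant unit. Take it as the point at infinity of $Y$. Then $\pi$ is given by a polynomial $h$, we have $|P|=h^{-1}(\infty)$, and the regular functions on $V\setminus|P|$ form $\mathbb R[h]$.

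Suppose that the interval $h(\mathbb R^2)$ is not $\mathbb R$. Take a general real $c$ outside its closure. The fibre $h^{-1}(c)\subset V$ is reduced and has no real point. By Lemma 3.1, the cover defined by $\sqrt{h-c}$ is trivial over $|P|$, hence over a neighborhood of $|P|$. This neighborhood contains $\{\rho<|h|<\infty\}$ for large $\rho$.

On that set $\sqrt{h-c}$ is single valued, and it is constant on the connected fibres of $h$. So $\zeta-c$ has a continuous square root on $\{\zeta\in\mathbb C:|\zeta|>\rho\}$, which is false.

Hence $h$ is onto, and $f-f^*$ is a nonnegative univariate polynomial evaluated at $h$. $\square$

**LEMMA 3.4.** *If $P^2>0$, then conditions* (a) *and* (b) *of Lemma 2.4 hold.*

*Proof.* A fibre $\Gamma$ of $\pi$ is a point or a connected curve whose components have intersection number zero with $P$. Each such component lies in $|P|$ or is disjoint from it. By connectedness, the same alternative holds for $\Gamma$.

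(a) Let $\Gamma$ lie over a real point, so that it is invariant under conjugation. If it is a point, it is real. If it is a curve in $|P|$, it contains some $D_j$. Otherwise Lemma 3.2 gives a real point.

(b) Outside $|P|$ use $z$. Let $v\in|P|$ with $\sigma(v)\ne0$. The fibre $\Gamma$ through $v$ lies in $U=\{\sigma\ne0\}$. It is a point or a subtree of the boundary, hence simply connected.

The unramified double cover $U'\to U$ defined by $\sqrt\sigma$ therefore contains two disjoint copies of $\Gamma$. The map $U'\to Y_\sigma$ is proper and $Y_\sigma$ is affine. By Stein factorization, some element of
$$\mathcal O(U')=\mathcal O(U)\oplus H^0(U,L)$$
separates the two copies. Its component in $H^0(U,L)$ is nonzero at $v$. Multiplying it by a power of $\sigma$ gives the required global section. $\square$

**THEOREM 3.5.** *If $f\in\mathbb R[x,y]$ and $f^*>0$, then $f^N\in\Sigma$ for all sufficiently large $N$.*

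*Proof.* Constants are trivial, and Lemma 3.3 covers $P^2=0$. Otherwise Lemmas 3.4 and 2.4 give $\sigma^N=\sum q_i^2$ with $q_i\in H^0(V,NL)$. Then $f^N=\sum(q_i/z^N)^2$, and each $q_i/z^N$ is regular on $\mathbb A^2$. $\square$

### 3.2 Quartics in three variables

**THEOREM 3.6.** *If $f\in\mathbb R[x_1,x_2,x_3]$ has degree at most $4$ and $f^*>0$, then $f^N\in\Sigma$ for all sufficiently large $N$.*

*Proof.* Let $F(x_1,x_2,x_3,w)$ be the homogenization of degree $4$. Then $F\ge f^*w^4$, so the real zeros of $F$ lie in the plane $\Pi=\{w=0\}$. By Theorem 2.2 we may assume that they are finite in number.

*Step 1: the real zeros.* Move a real zero to $(0:0:1:0)$. Then $F=\alpha x_3^2+2\beta x_3+\gamma$, where $\alpha,\beta,\gamma$ are forms in $x_1,x_2,w$ with $\alpha\ge0$ and $\alpha\gamma\ge\beta^2$.

If $\alpha=0$, then $\beta=0$ and Theorem 3.5 applies. If $\alpha=l^2\ne0$, then $l$ divides $\beta$. In that case $F-(lx_3+\beta/l)^2$ is a nonnegative ternary quartic form, so $F$ is SOS by Hilbert's theorem.

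We may thus assume that the Hessian has rank at least $2$ at each real zero. By the splitting lemma, there are real analytic coordinates at each zero in which
$$F=\xi^2+\eta^2+\tau^{2k},\qquad k\ge1 .$$
Let $Z$ be the finite scheme with local ideals $(\xi,\eta,\tau^k)$, and let $m$ be its length.

Over each zero, blow up the first $k$ infinitely near points of the $\tau$-axis. We get a threefold $V$ with total exceptional divisors $E_1,\dots,E_m$. With $H$ the hyperplane class, put
$$L=2H-\sum E_j,\qquad\text{so that}\qquad -K_V=2L,\quad L^3=8-m .$$
In the chart containing the axis, a blow-up followed by division by $\tau^2$ replaces $k$ by $k-1$. The other charts contain no real zero. So $F$ defines a positive section $\sigma$ of $2L$.

Quadrics containing $Z$ give sections of $L$. One of them is $w^2$, since $f^*w^4\le F$.

*Step 2: real planes.* Let $\Pi'$ be a real plane, and suppose that $m'$ of the centres lie on its strict transforms. We claim that $L$ is nef on the final strict transform $\widetilde\Pi'$, and that $m'\le4$. We may assume $m'>0$.

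By Hilbert's theorem, $F|_{\Pi'}=\sum c_i^2$ with quadratic forms $c_i$. They define sections of $L$ on $\widetilde\Pi'$ with no common real zero. They have no common linear factor, since $F$ has finitely many real zeros. Nor are they all proportional: then $F|_{\Pi'}$ would have multiplicity $4$ at its isolated real zero, contrary to the rank of the Hessian.

These sections therefore have finitely many common zeros. So $L$ is nef on $\widetilde\Pi'$, and its self-intersection $4-m'$ is nonnegative.

*Step 3: $L$ is nef and $m\le8$.* Over each zero, the last exceptional component is a plane on which $L$ is $\mathcal O(1)$. Each earlier one is a plane blown up at one point, on which $L$ is the class of the ruling. The section $w^2$ vanishes only on these components and on $\widetilde\Pi$. Together with Step 2, this shows that $L$ is nef.

At a zero, let $e\le\infty$ be the order of $w$ along the $\tau$-axis. Then $k\le2e$, and $\min(k,e)\ge k/2$ of the centres lie on the strict transforms of $\Pi$. By Step 2, $m\le8$. Equality forces $k=2e$ at every zero, with exactly four centres on $\Pi$.

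*Step 4: the case $m\le7$.* Here $L$ is nef and big and $h^0(L)\ge10-m\ge3$. Theorem 2.3(ii) gives a birational contraction $\pi$ and condition (b) of Lemma 2.4. It remains to check (a).

No surface is contracted to a point. Indeed, $L$ is numerically nontrivial on each exceptional component, and any other surface contains a curve avoiding all the $E_j$. So the fibres have dimension at most one. Then $R^1\pi_*\mathcal O_V=0$ gives $H^1(\Gamma,\mathcal O_\Gamma)=0$ for each reduced fibre $\Gamma$. Thus a one-dimensional fibre has smooth rational components, and the incidence graph of its components and singular points is a tree.

Suppose that the fibre over a real point has no real point. It is then a curve. Conjugation fixes a vertex of the bipartite tree, and this vertex must be a component $C$. So $C$ is a smooth rational real curve without real points, and $L\cdot C=0$. It does not lie in an exceptional component, where it would be a real ruling and have real points.

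Let $\delta$ be the degree of its image $\bar C\subset\mathbb P^3$, and let $\mu_j=E_j\cdot C$ be its multiplicities at the centres. All these numbers are even, and $\sum\mu_j=2\delta$. Since $h^0(C,L)=1$, the curve $\bar C$ lies on two independent quadrics.

- If $\bar C$ is not planar, it is their complete intersection, of degree $4$ and arithmetic genus $1$. It has at most one singular point, a double point resolved by one blow-up. Since the $\mu_j$ are even, $\sum\mu_j\le2<8$, a contradiction.
- If $\bar C$ is planar, its plane $\Pi'$ is real. By Step 2 at most four $\mu_j$ are nonzero. On $\widetilde\Pi'$ we get $C^2=\delta^2-\sum\mu_j^2\le0$ and $K\cdot C=-\delta$. Adjunction gives $\delta=2$. A smooth conic has $\mu_j\le1$, so all $\mu_j$ vanish, again a contradiction.

This proves (a), and Lemma 2.4 applies.

*Step 5: the case $m=8$.* We show that $F$ itself is SOS. The scheme $Z'=Z\cap\Pi$ has length $4$ and local ideals $J=(\xi,\eta,\tau^e)$. The conics $c_i$ of Step 2 for the plane $\Pi$ contain $Z'$ and have no common factor. Hence $Z'$ is a complete intersection of two conics, whose span contains all the $c_i$. We can choose a basis $A,B$ of this span with $F|_\Pi=A^2+B^2$.

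Locally $F\in I_Z^2$, so $\partial F/\partial w$ vanishes on $Z$. Its restriction to $\Pi$ is therefore $2(Al_1+Bl_2)$ for linear forms $l_1,l_2$. With $q_1=A+wl_1$ and $q_2=B+wl_2$ we obtain
$$F=q_1^2+q_2^2+w^2r$$
for a quadratic form $r$.

Work at a point of $Z$. Both $(q_1,q_2,w)$ and $(\xi,\eta,\tau^e)$ are bases of the free $\mathcal O/J$-module $J/J^2$. In $\operatorname{Sym}^2(J/J^2)=J^2/J^3$ we have
$$q_1^2+q_2^2+rw^2=\xi^2+\eta^2 .$$
Let $\nu$ be the linear form on $J/J^2$ with $\nu(\xi)=\nu(\eta)=0$ and $\nu(\tau^e)=1$. Contracting the identity with $\nu$ gives $\nu(q_1)=\nu(q_2)=0$. Hence $q_1,q_2\in(\xi,\eta)+J^2=I_Z$. Along the $\tau$-axis, $w^2r=F-q_1^2-q_2^2$ has order at least $4e$, so $r\in I_Z$ too.

The complete intersection $(q_1,q_2,w^2)$ has length $8$ and contains $Z$, so it equals $Z$. Therefore $r$ is a linear combination of $q_1,q_2,w^2$, and $F=\Phi(q_1,q_2,w^2)$ for a real quadratic form $\Phi$.

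At a point of $Z$ with maximal ideal $\mathfrak m$, both $(q_1,q_2,w^2)$ and $(\xi,\eta,\tau^k)$ are bases of $I_Z/\mathfrak mI_Z$. Comparing the two expressions for $F$ in the symmetric square shows that $\Phi$ is positive definite. So $F$ is SOS. $\square$

### 3.3 The classification

Consider the forms
$$F_6=x^3z^3+(y^2z-x^3-xz^2)^2,$$
$$F_4=x^3w+(uw-x^2)^2+(y^2-xu-xw)^2 .$$
The first is Stengle's [20]. The idea of restricting to a curve on which all zeros are real is also his, and it is developed in [1].

Let $E$ be the elliptic curve $y^2=x^3+x$, with the points $O=(0,0)$ and $\infty$. The divisor $j(O-\infty)$ is principal if and only if $j$ is even.

**LEMMA 3.7.** *Each $F\in\{F_6,F_4\}$ is nonnegative. For no $M>0$ and no $a\in\mathbb R$ is there an identity $F-a=s+t(M-F)$ with $s,t\in\Sigma$.*

*Proof.* For the nonnegativity of $F_6$ it suffices to take $z=1$ and $x<0$. The square is then at least $x^2(1+x^2)^2>|x|^3$.

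For $F_4$ it suffices to take $x=1$ and $w=-\lambda<0$. If $u\ge\lambda$, the first square is at least $(1+\lambda^2)^2>\lambda$. If $u<\lambda$, the two squares sum to at least
$$(1+u\lambda)^2+(\lambda-u)^2=(1+\lambda^2)(1+u^2)>\lambda .$$

Now suppose that $F-a=\sum s_i^2+(M-F)\sum t_j^2$, and let $d=\deg F$. All $s_i$ and $t_j$ are bounded on $\{F\le M/2\}$. This set is star-shaped, so their homogeneous components are bounded on it as well. By scaling, a component $p$ of degree $k$ satisfies $|p|^d\le cF^k$ for some constant $c$.

Embed $E$ by $(x:y:1)$ for $F_6$, and by $(x:y:u:w)=(x:y:x^2:1)$ for $F_4$. Then
$$\operatorname{div}(F_6|_E)=6O+12\infty,\qquad \operatorname{div}(F_4|_E)=6O+10\infty .$$
Both points are real. So if $p|_E\ne0$, then $d\operatorname{div}(p|_E)\ge k\operatorname{div}(F|_E)$. The degrees agree, so equality holds.

For $F_6$ this gives $kO+2k\infty\sim3k\infty$. Hence $k$ is even, and $p$ is a real multiple of $(xz)^{k/2}$ on the cone over $E$.

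For $F_4$ it gives $k=2j$ and $3jO+5j\infty\sim8j\infty$. Hence $j$ is even, and $p$ is a real multiple of $F_4^{k/4}$ on the cone.

Put $(\zeta,l)=(xz,3)$ in the first case and $(\zeta,l)=(F_4,1)$ in the second. The function $\zeta$ is nonconstant on the cone, so we obtain a univariate identity
$$\zeta^l-a=\tilde s(\zeta)+\tilde t(\zeta)(M-\zeta^l)$$
with $\tilde s,\tilde t$ SOS. It fails as $\zeta\to-\infty$. $\square$

**THEOREM 3.8.** *Let $n\ge1$ and let $d\ge2$ be even. The following statements about polynomials of degree at most $d$ in $n$ variables are equivalent.*

(i) *Every $f$ with $f^*>0$ has an odd power in $\Sigma$.*

(ii) *For every $f$ bounded below and all $a<f^*<M$, there are $s,t\in\Sigma$ with $f-a=s+t(M-f)$.*

(iii) *$n\le2$, or $d=2$, or $(n,d)=(3,4)$.*

*Proof.* (iii)$\Rightarrow$(i). If $n=1$ or $d=2$, nonnegative polynomials are SOS. The other cases are Theorems 3.5 and 3.6.

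(i)$\Rightarrow$(ii). Choose $b$ with $a<b<f^*$, and an odd $N$ with $(f-b)^N\in\Sigma$. Theorem 2.1(i) on the interval $[b,M]$ gives SOS polynomials $s_i\in\mathbb R[\zeta]$ with
$$\zeta-a=s_0+s_1(\zeta-b)^N+\big(s_2+s_3(\zeta-b)^N\big)(M-\zeta).$$
Substitute $\zeta=f$.

(ii)$\Rightarrow$(iii). If (iii) fails, then either $n\ge3$ and $d\ge6$, or $n\ge4$ and $d\ge4$. Apply Lemma 3.7, setting any extra variables to zero. $\square$

**DEFINITION 3.9.** *For $M>f^*$ and $k\in\mathbb N$, let $f_k^*$ be the supremum of the numbers $a$ for which* (2) *holds with $\deg t\le2k$.*

Each $f_k^*$ is the value of a semidefinite program with two Gram matrices, and $f_k^*\le f_{k+1}^*\le f^*$. Theorem 3.8 and Lemma 3.7 now give the following.

**THEOREM 3.10.** *In the cases* (1), *$f_k^*$ increases to $f^*$ for every $f$ of degree at most $d$ that is bounded below, and for every $M>f^*$. In every other case there is a nonnegative $f$ of degree at most $d$ with $f_k^*=-\infty$ for all $k$ and all $M>f^*$.*

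## 4. EXAMPLES

Put $g=y^2-x^3-x$ and $q=x^3+g^2$. By the proof of Lemma 3.7, $q$ is nonnegative and vanishes only at the origin.

**EXAMPLE 4.1.** *In Theorem 3.5, the condition $f^*>0$ cannot be weakened to $f>0$.* Let
$$f(x,v)=q(x,xv-1)=x^3+\big((xv-1)^2-x^3-x\big)^2 .$$
The map $(x,v)\mapsto(x,xv-1)$ has dense image and misses the origin. So $f>0$ and $f^*=0$.

Suppose that $f^N=\sum p_j^2$ with $N$ odd. Substitute $v=(y+1)/x$ and restrict to $E$. The $p_j$ become functions regular outside $\{O,\infty\}$ with $\sum p_j^2=x^{3N}$. Both points are real, so a nonzero $p_j$ has order at least $3N$ at $O$ and at least $-3N$ at $\infty$. Its divisor is then $3N(O-\infty)$, which is not principal.

Thus no odd power of $f$ is SOS. Nevertheless, Theorem 5.4 gives $f=s+t(1-f)$ with $s,t\in\Sigma$.

**EXAMPLE 4.2.** *When the infimum is attained,* (2) *can fail for $a=f^*$, even for $n=2$.* Let $f=g^2q$, and suppose that $f=s+t(M-f)$ with $M>0$.

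On the real points of $E$ we get $s+Mt=0$. Hence $s=g^2s'$ and $t=g^2t'$ with $s',t'\in\Sigma$. Dividing by $g^2$ and restricting to $E$ gives $x^3=s'+Mt'$. The argument of Example 4.1 excludes this.

## 5. UNATTAINED INFIMUM VALUES

In this section $n=2$. When $f^*$ is not attained, moments of the usual monomials can diverge along minimizing sequences. In [5, Section 5] this is repaired for two polynomials by deleting monomials. The general repair is to work in the ring
$$B_f=\{p\in\mathbb R[x,y]\mid p\text{ is bounded on }\{f\le c\}\text{ for every }c\in\mathbb R\}.$$
Finite generation of such rings on surfaces is due to Plaumann and Scheiderer [15], building on Zariski's work. The new assertion below is the density in (i).

**THEOREM 5.1.** *Let $f\in\mathbb R[x,y]$ be nonconstant and bounded below. Then $B_f=\mathbb R[h_1,\dots,h_r]$ for finitely many polynomials $h_i$. Let $W\subset\mathbb A^r$ be the variety defined by their relations, and view $f$ as a function on $W$. Then:*

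(i) *$h(\mathbb R^2)$ is dense in $W(\mathbb R)$ in the Euclidean topology;*

(ii) *the sublevel sets of $f$ in $W(\mathbb R)$ are compact, and $\min_{W(\mathbb R)}f=f^*$.*

*Proof.* Add a constant to $f$ and use the notation of Section 3.1. The sets $\{f\le c\}\subset V(\mathbb R)\setminus|P|$ are compact, so regular functions on $V\setminus|P|$ belong to $B_f$. Conversely, an element of $B_f$ is bounded near a general real point of each $D_j\not\subset|P|$, and so has no pole there. Hence $B_f=\mathbb R[Y_z]$ and $W=Y_z$.

By Lemma 3.3 or Lemma 3.4, $W(\mathbb R)=\pi(V(\mathbb R)\setminus|P|)$. Both assertions follow, since $\mathbb R^2$ is dense in $V(\mathbb R)$. $\square$

Fix $M>f^*$, and choose $\rho$ with $\sum h_i^2\le\rho$ on $\{f\le M\}$. Consider Lasserre's moment relaxations [10] in the monomials $h^\alpha$. Their constraints are the equations of $W$, together with $M-f\ge0$ and $\rho-\sum h_i^2\ge0$.

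**COROLLARY 5.2.** *Every feasible moment vector of these relaxations satisfies $|y_\alpha|\le\rho^{|\alpha|/2}$. Their optimal values are attained and converge to $f^*$.*

*Proof.* The last constraint gives $y_{2\alpha}\le\rho^{|\alpha|}$ by induction on $|\alpha|$. The $2\times2$ minors of the moment matrix give the other bounds, so the feasible sets are compact. By Theorem 5.1, the underlying constrained problem has minimum $f^*$. It includes a ball constraint, so its relaxations converge [10]. $\square$

For instance, the two polynomials of [5, Section 5] are $(1-h_2)^2+h_1^2$ with $h=(y,xy)$, and $2h_2^4+h_2^2+2h_2+h_1^2$ with $h=(y,y(x+y))$. In both cases $h(\mathbb R^2)$ is dense in $\mathbb R^2$.

Theorem 5.1 also gives a planar counterpart of Theorem 1.1 that allows infinitely many asymptotic values.

**COROLLARY 5.3.** *Let $f,g_1,\dots,g_m\in\mathbb R[x,y]$ and $\delta>0$. Suppose that all of them are bounded on $S_\delta=\{g_1\ge-\delta,\dots,g_m\ge-\delta\}$, and that $\inf_{S_\delta}f>0$. Then $f\in T(g_1,\dots,g_m)$.*

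*Proof.* We may assume that $\varphi=f^2+\sum g_i^2$ is nonconstant. Apply Theorem 5.1 to $\varphi$, noting that $f,g_i\in B_\varphi$. By (i), the set $K=\{g_i\ge0\text{ for all }i\}\subset W(\mathbb R)$ lies in the closure of $h(S_\delta)$. So $f>0$ on $K$, and $K$ is compact by (ii). Apply Theorem 2.1(i). $\square$

Finally, the obstruction in Example 4.2 disappears when the infimum is not attained.

**THEOREM 5.4.** *Let $f\in\mathbb R[x,y]$ be bounded below, and suppose that $f^*$ is not attained. For every $M>f^*$ there are $s,t\in\Sigma$ with*
$$f-f^*=s+t\,(M-f).$$
*In particular, $f_k^*=f^*$ for all large $k$.*

*Proof.* Assume $f^*=0$, and take $V,P,\pi$ and $W=Y_z$ for the polynomial $1+f$. By Lemma 3.3 we may assume $P^2>0$.

Let $C\subset V$ be the closure of the reduced complex curve $\{f=0\}$. It has no real point in $\mathbb A^2$. Blow up its real singular points until none is left; this preserves the properties used in Section 3.1. A smooth real point of $C$ would lie on a real arc of $C$, which would enter $\mathbb R^2$. So now $C$ has no real point at all.

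Every real zero of $f$ in $V\setminus|P|$ therefore lies on a boundary component on which $f$ vanishes identically. Such a component misses $|P|$, since a common point would be a real point of indeterminacy. So $\pi$ contracts it. By Lemma 3.4, $f$ has only finitely many zeros in $W(\mathbb R)$. By Theorems 5.1 and 2.1(ii), it suffices to show that $f$ is SOS in the completed local ring at each such zero $w$.

The fibre $\Gamma=\pi^{-1}(w)$ is a connected real curve disjoint from $|P|$ on which $f$ vanishes. By Lemma 3.2 it contains no component of $C$, so it consists of boundary components. The strict transform of the line at infinity lies in $|P|$. Hence the blow-down $\beta:V\to\mathbb P^2$ maps $\Gamma$ to a point.

Since $R^1\beta_*\mathcal O_V=0$ and the fibres of $\beta$ have dimension at most one, $H^1(G,\mathcal O_G)=0$ for every effective divisor $G$ supported on $\Gamma$. The theorem on formal functions gives $(R^1\pi_*\mathcal O_V)_w=0$.

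Let $\Omega$ be the preimage of a small Stein neighborhood of $w$, chosen invariant under conjugation and so that $\Omega$ retracts onto $\Gamma$. Then $H^1(\Omega,\mathcal O)=0$. By the exponential sequence, a line bundle on $\Omega$ is trivial if it has degree zero on each component of $\Gamma$.

The points of $C\cap\Gamma$ come in conjugate pairs, and $f$ has even order along each boundary component. For $\Omega$ small enough we can therefore write
$$\operatorname{div}(f)|_\Omega=2G+C'+\overline{C'},$$
where $G$ and $C'$ are effective and $G$ is supported on $\Gamma$. Each $D_j\subset\Gamma$ is real, so
$$0=\operatorname{div}(f)\cdot D_j=2\,(G+C')\cdot D_j .$$
Thus $G+C'$ is the divisor of a holomorphic function $\psi$ on $\Omega$.

Put $\psi^\dagger(v)=\overline{\psi(\bar v)}$. Then $f=u\,\psi\psi^\dagger$ for a unit $u=u^\dagger$. These functions descend to the normal germ $(W,w)$. We have $u(w)>0$, because $f$ and $\psi\psi^\dagger$ are positive at points of $\mathbb R^2$ near $\Gamma$. Hence
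$$f=\Big(\sqrt u\,\frac{\psi+\psi^\dagger}{2}\Big)^2+\Big(\sqrt u\,\frac{\psi-\psi^\dagger}{2i}\Big)^2$$
in the real analytic local ring at $w$, and so in its completion. $\square$

## 6. CONCLUSIONS

The constraint $M-f\ge0$ alone certifies all strict lower bounds of all polynomials bounded below precisely for Hilbert's pairs $(n,d)$. For these pairs, a positive infimum already forces an SOS odd power. In two variables, an unattained finite infimum is reached at a finite order of relaxation, and a suitable choice of generators keeps all moments bounded.

Our proofs give no bound on the exponent $N$ or on the degrees of $s$ and $t$. It would be useful to have such bounds. It also remains open how few derivative equations suffice outside the cases (1).
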